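# Parallel Algorithms for Conditional Random Fields and Max-Margin Markov Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Log-linear and max-margin models for structured prediction are trained by repeatedly computing marginals on training examples. Collins et al. (2008) bounded the number of these computations for batch and online exponentiated gradient (EG) algorithms, and left open the case where $k$ examples are processed at a time. For $n$ examples and condition number $\kappa$, accelerated mini-batch methods need $\tilde O((n+\sqrt{n\kappa})/k+\sqrt\kappa)$ rounds of $k$ marginal computations. We give an algorithm that, for both models and every $k\le n$, needs
$$\tilde O\left(\frac{n+\sqrt{n\kappa}}{k}+(\kappa\log|\mathcal Y|)^{1/3}\right)$$
rounds, where $\mathcal Y$ is the label set. It keeps the total inference cost of accelerated online methods, while the term that processors cannot reduce falls from a square root to a cube root. For log-linear models we prove a lower bound that matches for every $k\le n$, up to logarithmic factors, when inference is a finite-precision black box.

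**Keywords:** conditional random fields, maximum-margin models, exponentiated gradient, parallel optimization, variance reduction

## 1. Introduction

In structured prediction, each input has a very large set $\mathcal Y$ of candidate labels, such as tag sequences or parse trees. The expensive step in training is inference: running a dynamic program on one example to obtain its marginals. A training algorithm therefore has two natural costs. One is the total number of inference calls. The other is the number of *rounds* needed when $k$ calls can run at once.

Collins et al. (2008) analyzed two EG algorithms for the log-linear and max-margin duals. Their bounds can be summarized using a condition number $\kappa$. In their notation, $\kappa=n|A|_\infty$ for log-linear models, and $\kappa$ is of order $n^2|A|_\infty\log|\mathcal Y|/\varepsilon$ for max-margin models at accuracy $\varepsilon$. The batch algorithm (their Theorem 1) takes about $\kappa$ rounds of $n$ calls. The online algorithm (their Theorem 2) takes about $n+\kappa$ calls, one after another. They posed the case of $k$ processors as future work.

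The best general bound we know of for that case comes from accelerated mini-batch methods (Allen-Zhu, 2018a), which need $\tilde O((n+\sqrt{n\kappa})/k+\sqrt\kappa)$ rounds. For $\kappa\ge n$, this bound stops improving at $k=\sqrt n$. We prove the following.

- For both models, $\sqrt\kappa$ can be replaced by $(\kappa\log|\mathcal Y|)^{1/3}$, with only a logarithmic increase in the first term. For example, take a log-linear model with polylogarithmic $|A|_\infty$ and $\log|\mathcal Y|$. It can be trained with $\tilde O(n)$ calls in $\tilde O(n^{1/3})$ rounds, instead of $\tilde O(n^{1/2})$.
- The algorithm needs only the marginals and partition functions that EG computes. Its guarantees are on the duality gap, and the number of rounds does not depend on the number of features.
- For log-linear models, both terms are necessary in a black-box model, including the dependence on $\log|\mathcal Y|$.

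Section 2 sets up the problems, Section 3 gives the algorithm, and Section 4 shows how to estimate curvature from marginals. Section 5 contains the convergence results. Section 6 discusses related work and the sources of our techniques.

## 2. Primal and Dual Problems

### 2.1 The Primal Problems

Let $(x_i,y_i)$, $i=1,\dots,n$, be the training set, $\mathbf f(x,y)\in\mathbb R^d$ the feature map, and $C$ the regularization constant. We divide the features by $\sqrt C$, so that $C=1$, and put $\mathbf g_{i,y}=\mathbf f(x_i,y_i)-\mathbf f(x_i,y)$. Write
$$a=|A|_\infty=\max_{i,y}\|\mathbf g_{i,y}\|^2>0,\qquad h=\log|\mathcal Y|\ge\log 2 .$$
Upper bounds on these two quantities serve equally well. Let $b_{i,y}\in[0,b_{\max}]$ be the cost of predicting $y$, with $b_{i,y_i}=0$. For a temperature $\mu>0$, define
$$\ell_i(\mathbf w)=\mu\log\sum_y e^{(b_{i,y}-\mathbf w\cdot\mathbf g_{i,y})/\mu},\qquad F=\sum_i\ell_i,\qquad P_\mu(\mathbf w)=F(\mathbf w)+\tfrac12\|\mathbf w\|^2 .$$
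The log-linear primal $P_{\rm LL}$ is the case $\mu=1$, $\mathbf b=0$. The max-margin primal $P_{\rm MM}$ is the limit $\mu\to0$. The function $P_\mu$ is nondecreasing in $\mu$, and
$$0\le P_{\rm MM}\le P_\mu\le P_{\rm MM}+\mu nh.\tag{1}$$

### 2.2 The Dual Problems

For a tuple $\mathbf u$ of $n$ distributions on $\mathcal Y$, let
$$Q_\mu(\mathbf u)=\mu\sum_{i,y}u_{i,y}\log u_{i,y}-\mathbf b\cdot\mathbf u+\tfrac12\Big\|\sum_{i,y}u_{i,y}\mathbf g_{i,y}\Big\|^2 .$$
The same two special cases give $Q_{\rm LL}$ and $Q_{\rm MM}$. Since $\min P=-\min Q$, the duality gap $P(\mathbf w)+Q(\mathbf u)$ bounds both the primal and the dual error.

A weight vector defines a dual point by $u_{i,y}(\mathbf w)\propto e^{(b_{i,y}-\mathbf w\cdot\mathbf g_{i,y})/\mu}$. This is the EG update for $Q_\mu$ with learning rate $1/\mu$, taken at the weights $\mathbf w$. Substitution gives
$$P_\mu(\mathbf w)+Q_\mu(\mathbf u(\mathbf w))=\tfrac12\|\nabla P_\mu(\mathbf w)\|^2.\tag{2}$$

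### 2.3 Inference Calls

An *inference call* takes $(i,\mathbf w,\mu)$ and returns $\ell_i(\mathbf w)$ and $\nabla\ell_i(\mathbf w)=-\sum_yu_{i,y}(\mathbf w)\mathbf g_{i,y}$. When features and costs decompose over parts, this is one computation of the marginals and the partition function, as in one EG update. A *round* consists of at most $k$ calls, all chosen before any of them is answered. Arithmetic is exact unless stated otherwise.

Fix $\mu$, and set
$$L=a/\mu,\qquad \kappa=nL,\qquad M=2\sqrt a/\mu .$$

**Lemma 1** *For all $\mathbf w,\mathbf w'$, we have $\nabla^2\ell_i(\mathbf w)\succeq0$, $\operatorname{tr}\nabla^2\ell_i(\mathbf w)\le L$, and $\nabla^2\ell_i(\mathbf w')\preceq e^{M\|\mathbf w-\mathbf w'\|}\nabla^2\ell_i(\mathbf w)$.*

**Proof:** The Hessian is $1/\mu$ times the covariance of $\mathbf g_{i,y}$ under $\mathbf u_i(\mathbf w)$, which gives the first two claims. The third follows from $u_{i,y}(\mathbf w')\le e^{M\|\mathbf w-\mathbf w'\|}u_{i,y}(\mathbf w)$ and $\operatorname{Var}X=\min_t\mathbf E(X-t)^2$. □

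Write $P=P_\mu$, let $\mathbf w^*$ be its minimizer, and let $\Pi(\mathbf w)=P(\mathbf w)-P(\mathbf w^*)$. Since $P$ is 1-strongly convex and $(1+\kappa)$-smooth,
$$\|\mathbf w-\mathbf w^*\|^2\le2\Pi(\mathbf w)\le\|\nabla P(\mathbf w)\|^2\le2(1+\kappa)\Pi(\mathbf w).\tag{3}$$
Let $B_f[\mathbf x\|\mathbf w]=f(\mathbf x)-f(\mathbf w)-\nabla f(\mathbf w)\cdot(\mathbf x-\mathbf w)$. Every convex $L$-smooth $f$ satisfies (Nesterov, 2004, Theorem 2.1.5)
$$\|\nabla f(\mathbf x)-\nabla f(\mathbf w)\|^2\le L\min\big\{2B_f[\mathbf x\|\mathbf w],\ (\nabla f(\mathbf x)-\nabla f(\mathbf w))\cdot(\mathbf x-\mathbf w)\big\}.\tag{4}$$

## 3. The Algorithm

The algorithm runs in *stages*, each of which reduces the expected error by a constant factor. A stage takes $O(J)$ accelerated proximal steps but makes only $O(1+\sqrt L)$ full passes over the data. Its parameters do not depend on $k$:
$$J=\big\lceil2+\sqrt L+(\kappa h)^{1/3}\big\rceil,\quad\lambda=J^2,\quad p=\frac{\sqrt L}{J},\quad m=1+\lceil\log_2(1+\kappa)\rceil,\quad N=\lceil65m^2np\rceil .$$
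Note that $p+1/J\le1$ and $\kappa/\lambda=np^2$. We also write $\chi=\log(2+n+\kappa+h)$.

A *batch* $S$ is a list of $N$ independent uniform indices. Given an *anchor* $\tilde{\mathbf x}$ at which $\nabla F$ is known, define
$$P_S(\mathbf w)=\tfrac12\|\mathbf w\|^2+\nabla F(\tilde{\mathbf x})\cdot\mathbf w+\frac nN\sum_{i\in S}\big[\ell_i(\mathbf w)-\nabla\ell_i(\tilde{\mathbf x})\cdot\mathbf w\big].$$
Let $\sigma(\mathbf w)^2=n\sum_i\|\nabla\ell_i(\mathbf w)-\nabla\ell_i(\tilde{\mathbf x})\|^2$. For fixed $\mathbf w$, the gradient $\nabla P_S(\mathbf w)$ is an unbiased estimate of $\nabla P(\mathbf w)$. By independence and Eq. 4,
$$\mathbf E\|\nabla P_S(\mathbf w)-\nabla P(\mathbf w)\|^2\le\frac{\sigma(\mathbf w)^2}{N},\qquad\sigma(\mathbf w)^2\le2\kappa B_P[\tilde{\mathbf x}\|\mathbf w].\tag{5}$$

> **Inputs:** A temperature $\mu$ and a point $\mathbf w^0$.
>
> **Initialization:** Set $\mathbf x=\mathbf z=\tilde{\mathbf x}=\mathbf w^0$ and $\zeta=\|\nabla P(\mathbf w^0)\|/(64m\sqrt{1+\kappa})$. If $\zeta=0$, return $\mathbf w^0$.
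>
> **Algorithm:** Repeat $T=32J$ times:
> 1. Set $\mathbf c=\frac1J\mathbf z+p\tilde{\mathbf x}+(1-\frac1J-p)\mathbf x$ and $\mathbf x^+=\text{Prox}(\mathbf c)$.
> 2. Draw a new batch $S$ and set $\mathbf z\leftarrow\mathbf z-\frac1J\nabla P_S(\mathbf x^+)$.
> 3. With probability $p$, set $\tilde{\mathbf x}\leftarrow\mathbf x$ and compute $\nabla F(\tilde{\mathbf x})$.
> 4. Set $\mathbf x\leftarrow\mathbf x^+$.
>
> **Output:** Whichever of $\mathbf w^0$ and $\bar{\mathbf x}$ has smaller $P$, where $\bar{\mathbf x}$ averages the $T$ values of $\mathbf x$ used in step 1.

*Figure 1: One stage.*

> **Initialization:** Set $\mathbf x_0=\mathbf c$, $\psi_1(\mathbf w)=\frac\lambda2\|\mathbf w-\mathbf c\|^2$, and $\Lambda_j=2^{j-1}(1+\lambda)$.
>
> **Algorithm:** For $j=1,\dots,m$:
> 1. Draw a new batch $S_j$ and set $\mathbf x_j=\text{Solve}(P_{S_j}+\psi_j,\ \Lambda_j,\ \mathbf x_{j-1})$.
> 2. Set $\psi_{j+1}(\mathbf w)=\psi_j(\mathbf w)+\frac{\Lambda_j}2\|\mathbf w-\mathbf x_j\|^2$.
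>
> **Output:** $\mathbf x_m$.

*Figure 2: Prox$(\mathbf c)$, a proximal step computed from batches.*

Each function $\phi$ passed to Solve has Hessian $H_S(\mathbf w)+\Lambda I$, where $H_S=\frac nN\sum_{i\in S}\nabla^2\ell_i$ and $\Lambda\ge\lambda$.

> **Initialization:** Set $\mathbf w=\mathbf x_0$ and $\nu=\max\{\Lambda,10M\|\nabla\phi(\mathbf x_0)\|\}$. Write $\phi_\nu(\mathbf w)=\phi(\mathbf w)+\frac{\nu-\Lambda}2\|\mathbf w-\mathbf x_0\|^2$.
>
> **Algorithm:** While $\|\nabla\phi(\mathbf w)\|>\zeta$:
> 1. Compute a new estimate $\hat H$ of $H_S(\mathbf w)$, as in Section 4.
> 2. Take the Newton step $\mathbf w\leftarrow\mathbf w-(\hat H+\nu I)^{-1}\nabla\phi_\nu(\mathbf w)$.
> 3. Set $\nu\leftarrow\max\{\Lambda,(1-\eta)\nu\}$, where $\eta=1/(16+16M\|\mathbf w-\mathbf x_0\|)$.
>
> **Output:** $\mathbf w$.

*Figure 3: Solve$(\phi,\Lambda,\mathbf x_0)$.*

A stage is abandoned, and returns $\mathbf w^0$, if it meets a singular matrix, exceeds $512\sqrt L$ anchor moves, or exceeds $c_1J\chi^2$ Newton steps. The absolute constant $c_1$ is fixed in the proof of Lemma 6.

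## 4. Estimating Curvature from Marginals

Call a symmetric matrix $\hat H$ an *accurate* estimate of $H_S$ if
$$-\tfrac18(H_S+\lambda I)\preceq\hat H-H_S\preceq\tfrac18(H_S+\lambda I).$$
The difference of two inference calls approximates the product of one example's Hessian with one vector. A direct estimate would sample about $\kappa/\lambda$ examples and probe each in about $\kappa/\lambda$ directions, which is too expensive. We instead probe many examples in few directions, and few examples in many directions.

**Lemma 2** *For $0<\delta<1/2$, an estimate that is accurate with probability at least $1-\delta$ can be computed from $O\big((1+\kappa/\lambda)\log^3((2+\kappa)/\delta)\big)$ simultaneous inference calls.*

The construction is as follows. For one example with Hessian $H$, let $\Omega_r$ consist of the first $r$ vectors in a sequence of independent uniform sign vectors in $\{\pm1\}^d$. Put
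$$K_r=H\Omega_r(\Omega_r^TH\Omega_r+LI)^{-1}\Omega_r^TH,\qquad D_1=K_2,\qquad D_l=K_{2^l}-K_{2^{l-1}}\ \ (l\ge2).$$
Let $\beta=\lceil c_0\log((2+\kappa)/\delta)\rceil$ for a large absolute constant $c_0$. Let $q\ge1$ be the least integer with $2^q\ge32\beta\kappa/\lambda$.

For each $l\le q$, average $\beta2^{q-l}$ independent copies of $nD_l$. Each copy uses a uniformly chosen entry of $S$ and new sign vectors. The estimate $\hat H$ is the sum of these $q$ averages, with the products $H\Omega_r$ computed by finite differences. Appendix A proves the lemma. In the algorithm we take $\delta=1/(16c_1J\chi^2)$.

The estimate has rank $r=\tilde O(1+\kappa/\lambda)=\tilde O(1+\kappa^{1/3})$. A Newton step therefore requires one linear system of order at most $r$, and $O(r^2d)$ arithmetic operations. This adds up to $\tilde O((J+\kappa)d)$ operations per stage. All other arithmetic costs $O(d)$ per call.

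## 5. Convergence Results

### 5.1 Main Convergence Results

Throughout, $1\le k\le n$.

**Theorem 1** *For the log-linear problem, repeated stages started from $\mathbf w=0$ give $\mathbf E[P_{\rm LL}(\mathbf w)+Q_{\rm LL}(\mathbf u(\mathbf w))]\le\varepsilon$ after*
$$O\left(\Big[\frac nk\big(1+\sqrt a\big)+(nah)^{1/3}\Big]\,\chi^5\log\Big(2+\frac{(1+na)nh}{\varepsilon}\Big)\right)$$
*rounds, where $\chi=\log(2+n+na+h)$.*

**Theorem 2** *For the max-margin problem, stages run at decreasing temperatures give $P_{\rm MM}(\mathbf w)+Q_{\rm MM}(\mathbf u(\mathbf w))\le\varepsilon$, with probability at least $1-\delta$, after*
$$\tilde O\left(\frac nk\Big(1+\sqrt{\frac{nah}{\varepsilon}}\Big)+\Big(\frac{n^2ah^2}{\varepsilon}\Big)^{1/3}\right)$$
*rounds. Here $\tilde O$ hides a polynomial in $\log(2+n+a+h+b_{\max}+1/\varepsilon+1/\delta)$.*

| Algorithm | Total calls | Rounds with $n$ processors |
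|---|---|---|
| Batch EG (Collins et al., 2008) | $n\kappa$ | $\kappa$ |
| Online EG (Collins et al., 2008) | $\kappa$ | $\kappa$ |
| Accelerated batch (Nesterov, 2004; Zhang et al., 2010) | $n\sqrt\kappa$ | $\sqrt\kappa$ |
| Accelerated mini-batch (Allen-Zhu, 2018a) | $\sqrt{n\kappa}$ | $\sqrt\kappa$ |
| Theorems 1 and 2 | $\sqrt{n\kappa}$ | $\sqrt{\kappa/n}+(\kappa h)^{1/3}$ |

*Table 1: Leading terms, without logarithmic factors, for $\kappa\ge\max\{n,h^2\}$. Here $\kappa=na$ for log-linear models and $\kappa=2n^2ah/\varepsilon$ for max-margin models. The cube root dominates the last entry whenever $\kappa\le n^3h^2$.*

For the lower bound we use a *black-box model* with radius $R\ge1$ and precision $\pi\le1$. A randomized algorithm learns about the data only through inference calls. Its queries and its output have norm at most $R$. Each returned value or gradient may carry an arbitrary error of norm at most $\pi$. Our algorithm works in this model.

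**Proposition 1** *For $a\ge1$ and $\varepsilon\le1$, Theorem 1 holds in the black-box model, with $R$ polynomial in $n,a,h$ and $1/\pi$ polynomial in $n,a,h,d,1/\varepsilon$.*

**Theorem 3** *Let $\gamma=\log\lceil10^6n^3/\pi\rceil$. There are absolute constants $c_2,c_3>0$ with the following property. Suppose that $c_2\gamma\le a\le n^2$ and $6\gamma\le h\le\sqrt{na}$, and that a black-box algorithm uses at most*
$$c_3\Big[\frac nk\sqrt{a/\gamma}+(nah/\gamma^2)^{1/3}\Big]$$
*rounds. Then there is a log-linear problem with $|A|_\infty\le a$, $\log|\mathcal Y|\le h$ and $d$ polynomial in $n,R$, together with admissible errors, on which its primal error exceeds 1 with probability at least $3/4$.*

These two results are proved in Appendices C and D. Together they determine the number of rounds in this range, up to logarithmic factors. The condition $h\le\sqrt{na}$ is exactly the condition under which $(\kappa h)^{1/3}\le\sqrt\kappa$.

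Sections 5.2–5.4 analyze an *ideal* stage. It is never abandoned, and it replaces any inaccurate $\hat H$ by the true Hessian. Section 5.5 returns to the actual algorithm.

### 5.2 The Cost of a Subproblem

The number of Newton steps is governed by the distance to the solution.

**Lemma 3** *If the minimizer of $\phi$ is within distance $\rho$ of $\mathbf x_0$, then Solve stops after*
$$O\Big((1+M\rho)\log\big(2+(1+\kappa)M\rho\big)+\log\big(2+(1+\kappa)\Lambda\rho/\zeta\big)\Big)$$
*steps. Its iterates stay within $\rho+1/M$ of $\mathbf x_0$.*

**Proof:** See Appendix B. □

### 5.3 Proximal Steps from Batches

Although Prox sees only batches, its output nearly satisfies the optimality condition for the full objective. The error is controlled by the gradient variance *at the output point*. This is what allows the outer loop to cancel it.

**Lemma 4** *Fix $\mathbf c$ and $\tilde{\mathbf x}$, and let $\mathbf x^+=\mathrm{Prox}(\mathbf c)$. There is a random variable $\Xi$ such that:*

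*(a) $\|\nabla P(\mathbf x^+)+\lambda(\mathbf x^+-\mathbf c)\|\le\Xi$.*

*(b) Each run of Solve starts within $\rho=\|\mathbf x^+-\mathbf c\|+2\Xi/\lambda$ of the minimizer it seeks.*

*(c) $\mathbf E\,\Xi^2\le32m^2\zeta^2+\dfrac{64m^2\kappa}{N}\,\mathbf E\,B_P[\tilde{\mathbf x}\|\mathbf x^+]$.*

**Proof:** Let $\mathbf x_j^*$ minimize $P+\psi_j$, and let $\hat{\mathbf x}_j$ minimize $P_{S_j}+\psi_j$. Define
$$\xi_j=\|\nabla P_{S_j}(\mathbf x_j^*)-\nabla P(\mathbf x_j^*)\|,\qquad r_j=\frac{\xi_j+\zeta}{\Lambda_j},\qquad\Xi=2\sum_{j=1}^m\Lambda_jr_j .$$
The function $P_{S_j}+\psi_j$ is $\Lambda_j$-strongly convex, so both $\hat{\mathbf x}_j$ and $\mathbf x_j$ are within $r_j$ of $\mathbf x_j^*$.

The gradient of $P+\psi_j$ is zero at $\mathbf x_j^*$ and equals $\Lambda_j(\mathbf x_j-\mathbf x_{j+1}^*)$ at $\mathbf x_{j+1}^*$. By monotonicity, $(\mathbf x_j-\mathbf x_{j+1}^*)\cdot(\mathbf x_{j+1}^*-\mathbf x_j^*)\ge0$. Hence
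$$\|\mathbf x_{j+1}^*-\mathbf x_j\|^2+\|\mathbf x_{j+1}^*-\mathbf x_j^*\|^2\le r_j^2 ,$$
and so $\|\mathbf x_j^*-\mathbf x_l\|\le r_l+\dots+r_{j-1}$ for $1\le l<j$.

Let $\Phi=P+\psi_1$. Since $\sum_{l\le t}\Lambda_l\le2\Lambda_t$,
$$\|\nabla\Phi(\mathbf x_j^*)\|=\Big\|\sum_{l=1}^{j-1}\Lambda_l(\mathbf x_j^*-\mathbf x_l)\Big\|\le2\sum_{t=1}^{j-1}\Lambda_tr_t\le\Xi.\tag{6}$$
The function $\Phi$ is $\Lambda_m$-smooth, because $\Lambda_m\ge1+\lambda+\kappa$. Thus $\|\nabla\Phi(\mathbf x_m)\|\le2\sum_{t<m}\Lambda_tr_t+\Lambda_mr_m\le\Xi$, which is (a).

For $j\ge2$ we have $\|\hat{\mathbf x}_j-\mathbf x_{j-1}\|\le r_j+r_{j-1}\le\Xi/\lambda$. For $j=1$, part (a) gives $\|\mathbf x_1^*-\mathbf x^+\|\le\Xi/\lambda$, so $\|\hat{\mathbf x}_1-\mathbf c\|\le r_1+\Xi/\lambda+\|\mathbf x^+-\mathbf c\|$. This proves (b).

For (c), we use the triangle inequality, Eq. 4, and $4\,\mathbf s\cdot\mathbf t\le\|\mathbf s+\mathbf t\|^2$. For any $\mathbf w,\mathbf w'$ they give
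$$|\sigma(\mathbf w)-\sigma(\mathbf w')|^2\le\kappa\,(\nabla F(\mathbf w)-\nabla F(\mathbf w'))\cdot(\mathbf w-\mathbf w')\le\frac{\kappa}{4\Lambda_1}\|\nabla\Phi(\mathbf w)-\nabla\Phi(\mathbf w')\|^2 .$$
With Eq. 6 and (a), this yields $\sigma(\mathbf x_j^*)\le\sigma(\mathbf x^+)+\sqrt{\kappa/\lambda}\,\Xi$.

The point $\mathbf x_j^*$ is determined before $S_j$ is drawn, so Eq. 5 applies to $\xi_j$. Writing $|X|_2=(\mathbf EX^2)^{1/2}$, we obtain
$$|\Xi|_2\le2m\zeta+\frac{2m}{\sqrt N}\Big(|\sigma(\mathbf x^+)|_2+\sqrt{\kappa/\lambda}\;|\Xi|_2\Big).$$
The variable $\Xi$ is bounded, since $\|\nabla\ell_i\|\le\sqrt a$. Also $N\ge16m^2\kappa/\lambda$. Rearranging gives $|\Xi|_2\le4m\zeta+4m|\sigma(\mathbf x^+)|_2/\sqrt N$. Squaring and applying Eq. 5 proves (c). □

### 5.4 Progress and Movement in a Stage

One potential function bounds both the error and the distances that enter Lemma 3.

**Lemma 5** *Let $\Delta=\Pi(\mathbf w^0)$, and let $\rho_t$ be the value of $\rho$ in iteration $t$ of an ideal stage. Then*
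$$\mathbf E\,\Pi(\bar{\mathbf x})\le\frac\Delta8,\qquad\sum_{t=1}^T\mathbf E\rho_t^2\le\frac{40\Delta}{J^2}.$$

**Proof:** Let $V=\Pi(\mathbf x)+\Pi(\tilde{\mathbf x})+\frac12\|\mathbf z-\mathbf w^*\|^2$. Condition on the start of an iteration, and mark updated quantities with $+$. Put $\mathbf v=\nabla P(\mathbf x^+)$ and $B=B_P[\tilde{\mathbf x}\|\mathbf x^+]$.

Compare $P$ with its linearization at $\mathbf x^+$ at the points $\mathbf w^*$, $\tilde{\mathbf x}$ and $\mathbf x$. With weights $1/J$, $p$ and $1-1/J-p$, this gives
$$\Pi(\mathbf x^+)\le\big(1-\tfrac1J-p\big)\Pi(\mathbf x)+p\,\Pi(\tilde{\mathbf x})-pB+\mathbf v\cdot(\mathbf x^+-\mathbf c)+\tfrac1J\mathbf v\cdot(\mathbf z-\mathbf w^*).$$
By Lemma 4(a) and $\rho^2\le5(\|\mathbf x^+-\mathbf c\|^2+\Xi^2/\lambda^2)$,
$$\mathbf v\cdot(\mathbf x^+-\mathbf c)\le\frac{\Xi^2-\|\mathbf v\|^2}{2\lambda}-\frac\lambda2\|\mathbf x^+-\mathbf c\|^2\le\frac{\Xi^2}\lambda-\frac{\|\mathbf v\|^2}{2\lambda}-\frac{\lambda\rho^2}{10}.$$
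Averaging over the batch in step 2, and using Eq. 5 and $\lambda=J^2$,
$$\tfrac12\mathbf E_S\|\mathbf z^+-\mathbf w^*\|^2\le\tfrac12\|\mathbf z-\mathbf w^*\|^2-\tfrac1J\mathbf v\cdot(\mathbf z-\mathbf w^*)+\frac{\|\mathbf v\|^2}{2\lambda}+\frac{\kappa B}{\lambda N}.$$
Step 3 gives $\mathbf E\,\Pi(\tilde{\mathbf x}^+)=(1-p)\Pi(\tilde{\mathbf x})+p\,\Pi(\mathbf x)$.

Combine these four relations and apply Lemma 4(c). The coefficient of $\mathbf EB$ is at most $65m^2\kappa/(\lambda N)-p\le0$. Therefore
$$\mathbf EV^++\tfrac1J\Pi(\mathbf x)+\tfrac\lambda{10}\mathbf E\rho^2\le V+32m^2\zeta^2/\lambda .$$
By Eq. 3, the initial $V$ is at most $3\Delta$, and the $T$ error terms total at most $\Delta/4$. Summing over iterations,
$$\frac1J\sum_{t=1}^T\mathbf E\,\Pi(\mathbf x^t)+\frac\lambda{10}\sum_{t=1}^T\mathbf E\rho_t^2\le4\Delta,\tag{7}$$
where $\mathbf x^t$ is the value of $\mathbf x$ at the start of iteration $t$. Both claims follow, using convexity and $T=32J$. □

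### 5.5 Convergence Rates

**Lemma 6** *An actual stage takes $O\big(\chi^5[\frac nk(1+\sqrt L)+(\kappa h)^{1/3}]\big)$ rounds and never increases $\Pi$. If $\Delta=\Pi(\mathbf w^0)\le4\mu nh$, its output $\mathbf w$ satisfies $\Pi(\mathbf w)\le\Delta/2$ with probability at least $1/2$. In particular, $\mathbf E\,\Pi(\mathbf w)\le\frac34\Delta$.*

**Proof:** The stage makes $O(1+\sqrt L)$ full passes. Its other calls form $O(J\chi^2)$ groups of simultaneous calls. By Lemma 2 and $\kappa/\lambda\le np$, each group has size $O(\chi^3(1+np))$. A group of size $s$ takes at most $1+s/k$ rounds. Since $Jnp=n\sqrt L$, the bound on rounds follows.

By Lemma 5 and Markov's inequality, the ideal stage satisfies:

- $\Pi(\bar{\mathbf x})\le\Delta/2$, except with probability $1/4$;
- $\sum_t\rho_t^2\le320\Delta/J^2$, except with probability $1/8$;
- the anchor moves at most $512\sqrt L$ times, except with probability $1/16$.

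The hypothesis on $\Delta$ gives $M^2\Delta\le16\kappa h\le16J^3$. On the second event, Cauchy–Schwarz then gives
$$\sum_tM\rho_t\le\sqrt{32J\cdot320M^2\Delta/J^2}=O(J).$$
On the same event, Eq. 3 gives $\rho_t/\zeta=O(m\sqrt{1+\kappa})$. Also $\Lambda_m\le2(1+\kappa)(1+\lambda)$. So all the logarithms in Lemma 3 are $O(\chi)$. By Lemma 4(b), the number of Newton steps is $O(m\chi\sum_t(1+M\rho_t))\le c_1J\chi^2$. This inequality defines $c_1\ge1$.

The first $c_1J\chi^2$ Hessian estimates are all accurate, except with probability $1/16$. All four events therefore hold with probability at least $1/2$, and then the actual and ideal stages coincide. □

**Proof of Theorem 1:** Here $\mu=1$ and $\Pi(0)\le P(0)=nh$, so Lemma 6 applies to every stage. After $s$ stages, Eqs. 2 and 3 bound the expected gap by $(1+\kappa)(3/4)^snh$. Choose $s$ so that this is at most $\varepsilon$. □

**Proof of Theorem 2:** Let $\mu_j=2^j\varepsilon/(2nh)$, and let $j_0\ge0$ be the least integer with $\mu_{j_0}h\ge b_{\max}$. Starting from $\mathbf w=0$, run $s$ stages at each of the temperatures $\mu_{j_0},\dots,\mu_0$. By Eq. 1, the initial error is at most $2\mu_{j_0}nh$.

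Suppose that a temperature $\mu$ begins with error at most $4\mu nh$. By Lemma 6 and Markov's inequality, it ends with error at most $\mu nh/(1+\kappa)$, except with probability $4(1+\kappa)(3/4)^s$. When it does, Eq. 1 and monotonicity in $\mu$ give
$$P_{\mu/2}(\mathbf w)-\min P_{\mu/2}\le P_\mu(\mathbf w)-\min P_\mu+\mu nh\le4(\mu/2)nh .$$
This is the hypothesis for the next temperature. A logarithmic $s$ makes the total failure probability at most $\delta$.

At the last temperature, Eqs. 2 and 3 bound the smoothed gap by $\mu_0nh$. Since $P_{\rm MM}\le P_{\mu_0}$ and $Q_{\rm MM}\le Q_{\mu_0}+\mu_0nh$, the max-margin gap is at most $2\mu_0nh=\varepsilon$. Every stage has $L\le2nah/\varepsilon$, so Lemma 6 gives the stated number of rounds. □

## 6. Related Work

Zhang et al. (2010) accelerated batch training of max-margin networks with marginal inference. Accelerated online rates for structured models were obtained by Shalev-Shwartz and Zhang (2016) and Pillutla et al. (2018). The closest result to ours is the mini-batch analysis of Katyusha (Allen-Zhu, 2018a). It applies to all smooth finite sums. For general smooth functions in high dimension, polynomially many parallel gradient queries essentially cannot improve on the accelerated rate (Diakonikolas and Guzmán, 2020). Our improvement uses the additional properties in Lemma 1.

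The exponent $1/3$ has appeared before. Carmon et al. (2020) obtained the corresponding iteration count for logistic regression, using full Hessians and the stability property studied by Bach (2010). Karmarkar et al. (2026a) solved hard-margin SVMs with $\tilde O(\varepsilon^{-2/3})$ matrix-vector products by maintaining low-rank models, and Karmarkar et al. (2026b) studied work and depth for that problem. Ouyang (2026) proved an $O(1/T^3)$ rate for quadratics on the $L_1$ ball. These results rely on operations with the whole matrix. In our setting, a full pass in each of $\kappa^{1/3}$ iterations would cost $n\kappa^{1/3}$ calls. At $\kappa=n$ this is $n^{4/3}$, compared with $\tilde O(n)$ here. Asi et al. (2021) combined ball acceleration with stochastic gradients, at a cost polynomial in $1/\varepsilon$. Dereziński (2022) proved local rates for a variance-reduced Newton method with large batches.

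Several of our components are adaptations:

- Figure 1 combines the extragradient scheme of Monteiro and Svaiter (2013), the control variates of Johnson and Zhang (2013), Katyusha's anchor term, and the random anchor moves of Kovalev et al. (2020).
- Figure 2 is the recursive regularization of Allen-Zhu (2018b), which Foster et al. (2019) combined with empirical minimization.
- Figure 3 follows the regularization path, as in Marteau-Ferey et al. (2019).
- Section 4 combines Nyström preconditioning (Frangella et al., 2023) with multilevel sampling (Giles, 2008).
- The lower bound hides random directions, following Nemirovski (1994) and Woodworth and Srebro (2016). Its first term is a log-linear version of the latter's finite-sum bound.

Our contribution is the simultaneous bound on calls and rounds, together with the matching bound on rounds. The main steps toward it are the nearly linear cost in Lemma 2 and the cancellation of sampling error in Lemmas 4 and 5.

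## 7. Conclusion

Log-linear and max-margin models can be trained at the inference cost of accelerated online methods, in polynomially fewer rounds than accelerated mini-batch methods require. For log-linear models with finite-precision black-box inference, the trade-off between processors and rounds is optimal up to logarithmic factors in the range of Theorem 3.

The results have limits. They concern a new algorithm built from the same inference step as EG. We have not proved a lower bound for the max-margin problem or for exact inference. The theorems count inference calls, and the linear algebra of Section 4 can dominate when inference is cheap. The constants are not optimized, and we have run no experiments.

## Appendix A. Proof of Lemma 2

We use the intrinsic-dimension Bernstein inequality (Tropp, 2015, Theorem 7.3.1). Let $Y_j$ be independent, centered, symmetric matrices with $\|Y_j\|\le u$ and $\sum_j\mathbf EY_j^2\preceq G$. Then, for $t\ge\sqrt{\|G\|}+u/3$,
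$$\Pr\Big\{\Big\|\sum_jY_j\Big\|\ge t\Big\}\le\frac{8\operatorname{tr}G}{\|G\|}\exp\Big(\frac{-t^2/2}{\|G\|+ut/3}\Big).$$

It has the following consequence. Let $X_j\succeq0$ be independent with $\|X_j\|\le U$, let $\Sigma=\sum_j\mathbf EX_j$, and let $\nu>0$. Then
$$\pm\Big(\sum_jX_j-\Sigma\Big)\preceq\tfrac1{16}(\Sigma+\nu I)\quad\text{except with probability}\quad8\Big(1+\frac{\operatorname{tr}\Sigma}\nu\Big)e^{-\nu/(768U)}.\tag{8}$$
To see this, conjugate $X_j-\mathbf EX_j$ by $(\Sigma+\nu I)^{-1/2}$, and take $u=U/\nu$ and $t=1/16$. For $G$, take $u\,\Sigma(\Sigma+\nu I)^{-1}$ with its top eigenvalue raised to $u$. If the condition on $t$ fails, the probability bound in Eq. 8 exceeds 1.

*One example.* Let $\boldsymbol\omega_j$ be the sign vectors, and put $Z_r=L^{-1}\sum_{j\le r}H^{1/2}\boldsymbol\omega_j\boldsymbol\omega_j^TH^{1/2}$. The Woodbury identity gives
$$H-K_r=H^{1/2}(I+Z_r)^{-1}H^{1/2},$$
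so $0\preceq K_r\preceq K_{r+1}\preceq H$.

Let $X_j$ be the $j$th term of $Z_r$, replaced by zero when $\boldsymbol\omega_j^TH\boldsymbol\omega_j>12L$. That event has probability at most $1/12$. For a unit vector $\mathbf v$ we have $\mathbf E(\mathbf v\cdot\boldsymbol\omega_j)^4\le3$. By Cauchy–Schwarz, the event contributes at most $1/2$ to $\mathbf E(\mathbf v\cdot\boldsymbol\omega_j)^2=1$. Hence $\Sigma\succeq rH/(2L)$, while $\operatorname{tr}\Sigma\le r$ and $\|X_j\|\le12$.

Apply Eq. 8 with $\nu=\beta\ge16$. It gives $\frac{15r}{32L}H\preceq Z_r+\frac\beta{16}I\preceq\frac\beta{16}(I+Z_r)$. Thus, for each $r\le2^q$,
$$\|H-K_r\|\le\beta L/r\quad\text{except with probability}\quad\delta'=8(1+2^q)e^{-\beta/9216}.\tag{9}$$

*Combining the levels.* We always have $0\preceq D_l\preceq H$. By Eq. 9, $\|D_l\|\le2\beta L/2^l$ except with probability $\delta'$. For the analysis, replace by zero each copy that violates this bound. This changes $\hat H$ with probability at most $\beta2^q\delta'$.

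Every summand of the truncated estimate has norm at most $2\kappa/2^q\le\lambda/(16\beta)$. Before truncation, the means of the levels telescope to $n\,\mathbf EK_{2^q}$. So the mean $\Sigma$ of the truncated estimate satisfies
$$0\preceq H_S-\Sigma\preceq\big(\lambda/32+(q+1)\kappa\delta'\big)I .$$
By Eq. 8 with $\nu=\lambda$, the truncated estimate is within $\frac1{16}(H_S+\lambda I)$ of $\Sigma$, except with probability $8(1+\kappa)e^{-\beta/48}$.

We have $2^q\le2+64\beta\kappa/\lambda$. A large enough $c_0$ therefore makes $(q+1)\kappa\delta'\le1/64$, and makes the two failure probabilities sum to at most $\delta$. The number of Hessian-vector products is $q\beta2^q=O(\beta^3(1+\kappa/\lambda))$, and all of them are chosen in advance.

*Finite differences.* Replace $H\boldsymbol\omega$ by $(\nabla\ell_i(\mathbf w+t\boldsymbol\omega)-\nabla\ell_i(\mathbf w))/t$. By Lemma 1, the error is at most $2LMdt$ when $Mt\sqrt d\le1$.

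With $Y=H\Omega_r$ we have $K_r=Y(\Omega_r^TY+LI)^{-1}Y^T$. Here $\|\Omega_r\|\le\sqrt{rd}$, $\|Y\|\le L\sqrt{rd}$, and the inverse has norm at most $1/L$. A perturbation of $Y$ of norm $\iota\le L/(2\sqrt{rd})$ therefore changes $K_r$ by at most $8(rd)^{3/2}\iota$. Taking $Mt$ inverse polynomial in $d$, $\beta$ and $1+\kappa$, and symmetrizing, changes $\hat H$ by at most $1/64$.

The additive errors total at most $\lambda/32+2/64\le\lambda/16$, so the estimate is accurate. □

## Appendix B. Proof of Lemma 3

Write $H=\nabla^2\phi_\nu(\mathbf w)\succeq\nu I$, $\mathbf v=\nabla\phi_\nu(\mathbf w)$, and $\|\mathbf s\|_H^2=\mathbf s^TH\mathbf s$. Define $\alpha(\mathbf w,\nu)=M\|\mathbf v\|_{H^{-1}}/\sqrt\nu$.

*One step.* Suppose that $\alpha\le1/8$. Accuracy gives $\frac78H\preceq\hat H+\nu I\preceq\frac98H$. The Newton step $\mathbf s$ therefore satisfies
$$\|\mathbf s\|_H\le\tfrac87\|\mathbf v\|_{H^{-1}},\qquad\|\mathbf v+H\mathbf s\|_{H^{-1}}\le\tfrac17\|\mathbf v\|_{H^{-1}},\qquad M\|\mathbf s\|\le\tfrac87\alpha\le\tfrac17 .$$
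By Lemma 1, the Hessians along the step lie between $e^{-1/7}H$ and $e^{1/7}H$. Hence
$$\alpha(\mathbf w+\mathbf s,\nu)\le e^{1/14}\big[\tfrac17+\tfrac87(e^{1/7}-1)\big]\,\alpha(\mathbf w,\nu)\le0.35\,\alpha(\mathbf w,\nu).\tag{10}$$

If such steps were repeated with $\nu$ fixed, they would converge to the minimizer of $\phi_\nu$ along a path shorter than $1/M$. That minimizer is within $\rho$ of $\mathbf x_0$, because penalizing the distance to $\mathbf x_0$ cannot increase this distance. So $\alpha\le1/8$ implies $\|\mathbf w-\mathbf x_0\|\le\rho+1/M$.

*The invariant.* We claim that $\alpha\le0.12$ before every step. Initially $\alpha\le0.1$. After a step, Eq. 10 gives $\alpha\le1/20$. The update of $\nu$ leaves the Hessian at least $(1-\eta)$ times its previous value, and changes the gradient by at most $\eta\nu\|\mathbf w-\mathbf x_0\|$. The new $\alpha$ is thus at most
$$\frac{1/20+\eta M\|\mathbf w-\mathbf x_0\|}{1-\eta}\le\frac{16}{15}\Big(\frac1{20}+\frac1{16}\Big)=0.12 .$$

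*Counting steps.* Let $g=\|\nabla\phi(\mathbf x_0)\|\le(1+\kappa)\Lambda\rho$. Since $\eta\ge1/(32+16M\rho)$, the parameter $\nu$ reaches $\Lambda$ within $1+(32+16M\rho)\log(1+10(1+\kappa)M\rho)$ steps.

At that time $\alpha\le2Mg/\Lambda$, because either $\nu$ started at $\Lambda$ or $Mg/\Lambda>0.1$. After $t$ further steps,
$$\|\nabla\phi(\mathbf w)\|\le\sqrt{\Lambda(\Lambda+\kappa)}\;\alpha/M\le2\sqrt{1+\kappa}\,g\,(0.35)^t .$$
This falls below $\zeta$ within the stated number of steps. □

## Appendix C. Proof of Proposition 1

We add one rule: a stage is abandoned if it would query outside the ball of radius $R$. Every computed gradient of $P$ or $P_S$ has error at most $\iota=3n\pi$.

Put $\Delta_0=\varepsilon/(4+4\kappa)$, and consider a stage with $\Delta_0\le\Delta\le4nh$. By Eq. 3, the exact $\zeta$ is at least inverse polynomial. We may therefore take $\iota$ smaller than $\zeta$ by any polynomial factor, so that $\zeta$ is computed to within 10%. Four parts of the analysis are affected.

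*Hessian estimates.* Each finite difference gains an error of at most $2\pi/t$. For inverse polynomial $\pi$, this is covered by the perturbation bound in Appendix A.

*Solve.* A step with an inexact gradient is an exact step for $\phi_\nu$ plus a linear function of slope at most $\iota$. Adding such a function changes $\alpha$ by at most $M\iota$ at every point. If $M\iota\le0.005$, the invariant of Appendix B survives, because $0.12+0.005=1/8$ and $0.35/8+0.005<1/20$.

Once $\nu=\Lambda$, each step maps $\alpha$ to at most $0.35\alpha+2M\iota$. This adds $O((\Lambda+\kappa)\iota)$ to the final gradient bound. So Lemma 3 holds, and the true gradient at exit is at most $1.2$ times the exact $\zeta$. Lemma 4 holds with this tolerance.

*The potential.* The error in $\mathbf z$ changes $V$ to at most $(1+\iota)V+\iota$. Since $(1+\iota)^T(3\Delta+1.44\Delta/4+T\iota)\le4\Delta$, Eq. 7 still holds, and $\mathbf EV\le4\Delta$ in every iteration.

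*The radius.* With probability at least $3/4$, every iteration starts with $V\le16T\Delta$. The points $\mathbf x,\tilde{\mathbf x},\mathbf z,\mathbf c$ lie within $\sqrt{2V}$ of $\mathbf w^*$, and $\|\mathbf w^*\|\le\sqrt{2nh}$. By Lemma 3, the other queries of iteration $t$ lie within $O(m(\rho_t+1))$ of $\mathbf c$. On this event and the events of Lemma 6, a polynomial $R$ is never exceeded.

So with probability at least $1/4$ the stage finishes with $\Pi(\bar{\mathbf x})\le\Delta/2$. The final comparison of objective values can cost at most $2n\pi$. Whether or not $\Delta\ge\Delta_0$, the expected new error is therefore at most $\frac78\Delta+\Delta_0/8+2n\pi$.

Over a logarithmic number of stages, the error stays below $4nh$ and its expectation falls below $4\Delta_0$. Equations 2 and 3 complete the proof. □

## Appendix D. Proof of Theorem 3

Let $W=\lceil10^6n^3/\pi\rceil$, so that $\gamma=\log W\ge13$. It suffices to prove each of the two terms separately.

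Both constructions use uniformly random orthonormal directions $\mathbf v_j$, with coordinates $x_j=\sqrt{a/2}\;\mathbf v_j\cdot\mathbf w$. We run the algorithm against simulated answers that depend only on the directions revealed so far. Given these, each unrevealed direction is uniform on the unit sphere of their orthogonal complement.

By Chebyshev's inequality and a union bound, a dimension polynomial in $n$ and $R$ ensures the following with probability at least $0.9$. Every query, and the output, has $|x_j|\le1$ for all directions that were unrevealed when it was chosen. We show that on this event the simulated answers have error at most $\pi$. The actual oracle gives the simulated answer whenever it is admissible, and the exact answer otherwise. Averaging over the construction then yields a fixed hard problem.

### D.1 The Cube-Root Term

Let
$$B=2\lfloor h/(6\gamma)\rfloor,\qquad D=\big\lfloor\big(na/(64\gamma B^2)\big)^{1/3}\big\rfloor .$$
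The hypotheses give $B\ge2$, $D\ge1$, $BD\le n^{3/2}$, and $BD=\Omega((nah/\gamma^2)^{1/3})$. Index $BD$ directions by the pairs $(s,j)\in[B]\times[D]$, in lexicographic order.

All $n$ examples are identical. Besides the correct label, there is one group of labels for each pair:

- Group $(s,1)$ has $W^{2(B-s+1)}$ labels, with $-\mathbf w\cdot\mathbf g=-x_{s,1}/D$.
- Group $(s,j)$, for $j\ge2$, has $W^{2(B-s)}$ labels, with $-\mathbf w\cdot\mathbf g=x_{s,j-1}-x_{s,j}$.

Then $|A|_\infty\le a$ and $\log|\mathcal Y|\le(2B+1)\gamma\le h$. Call the logarithm of a group's contribution to the partition function its *score*. With $\tau_s=2\gamma(B-s)$, the two kinds of group have scores $\tau_s+2\gamma-x_{s,1}/D$ and $\tau_s+x_{s,j-1}-x_{s,j}$.

Suppose that all coordinates from $(s,j)$ onward have magnitude at most 1. Then every group after $(s,j)$ has score at most $\tau_s+2$. Moreover, one of the groups $(s,1),\dots,(s,j)$ has score at least $\tau_s+\gamma$. Indeed, if none of $(s,2),\dots,(s,j)$ does, then $x_{s,1}\le1+(j-1)\gamma\le D\gamma$, and so $(s,1)$ does. Deleting the groups after $(s,j)$ therefore changes the loss and its gradient by at most $2\sqrt a\,BDe^2/W\le\pi$.

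In round $t$, the simulation reveals the $t$th direction and answers with all groups after the $t$th deleted. By the previous paragraph, these answers are admissible. After fewer than $BD/2$ rounds, the same paragraph applies to the output with some $s\le B/2$. The output therefore has $P\ge n\gamma B$.

Now take $\mathbf w$ in the span of the directions, with $x_{s,j}=2\gamma B(D+j)$. All scores are at most 0, and
$$\tfrac12\|\mathbf w\|^2\le16\gamma^2B^3D^3/a\le n\gamma B/4 .$$
Hence $\min P\le n\gamma B/4+n\log(1+BD)\le\frac34n\gamma B$. The error of the output is at least $n\gamma B/4>1$.

### D.2 The Term Depending on k

Let $D=\lfloor\sqrt{a/(4\gamma)}\rfloor\le n/4$, and use $D$ directions. Every example has $W+1$ labels, with $\mathbf g=0$ except as follows:

- In each of the first $D$ examples, $W$ labels have $-\mathbf w\cdot\mathbf g=-x_1/D$.
- Distinct indices $i_2,\dots,i_D$ are drawn at random from the other examples. One label of example $i_j$ has $-\mathbf w\cdot\mathbf g=x_{j-1}-x_j$.

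Up to an additive constant,
$$P(\mathbf w)=\tfrac12\|\mathbf w\|^2+D\log\big(1+e^{\gamma-x_1/D}\big)+\sum_{j=2}^D\log\big(1+e^{x_{j-1}-x_j-\gamma}\big).$$
At $x_j=(D-j+1)\gamma$, this expression is at most $D\gamma/4+2D\log2$. If instead $x_t\le1$ for some $t\le D/2$, then $\log(1+e^z)\ge\max\{z,0\}$ shows that it is at least $D\gamma-1-(t-1)\gamma\ge D\gamma/2$. Such a point has error greater than 1.

The simulation keeps a count $t$ of revealed directions, starting at $t=1$. If a round queries example $i_{t+1}$, the count increases by one before the round is answered. Examples $i_j$ with $j>t$ are answered as though all their labels had $\mathbf g=0$. Any such example that is queried has $|x_{j-1}|,|x_j|\le1$, so the error is at most $\sqrt a\,e^2/W\le\pi$. An output with error at most 1 requires more than $D/2-2$ increases.

When the count reaches $t$, the index $i_{t+1}$ is uniform over at least $n/2$ candidates. The answers do not depend on it until it is queried. The next increase therefore takes more than $n/(4k)$ rounds, with conditional probability at least $1/2$.

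For large $c_2$, with probability at least $0.9$, at least $D/8$ of the first $\lfloor D/2\rfloor-2$ waits are this long. They take at least $Dn/(32k)=\Omega(\frac nk\sqrt{a/\gamma})$ rounds in total. □
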